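\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{About the Chemostat Networks that Can Over-Yield}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two species with crossing growth curves are known to outperform both monocultures in suitable pairs of parallel chemostats. We determine all the interconnection graphs to which this extends, when flow rates and volumes may be chosen freely. The model has one substrate, constant yields and no mortality. The growth curves are increasing, differ at the input concentration, and cross finitely often and transversally. With one crossing, as for Monod species, over-yielding at a stable steady state is impossible on exactly three families of graphs. With more crossings, only one of these families remains. On every other graph, and for every such pair of species, we construct an over-yielding steady state that attracts all positive solutions.\\
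{\bf Key-words.} Chemostat, gradostat, network topology, steady-state, over-yielding.
\end{abstract}

\section{Introduction}

A mixture of species over-yields transgressively when it performs better than each of its members grown alone (\cite{SHSL08}). Dochain, De Leenheer and Rapaport \cite{DLR12} showed that spatial structure is enough to produce this effect. For two species whose increasing concave growth curves cross once, they found configurations of two parallel tanks in which the mixture leaves less substrate in the effluent than either species does alone in the same configuration.

Real plants also use series, recycles, step feeds and stagnant zones. The performance of such structures has mostly been studied for one species (\cite{HRG11,CR17,TR21}). For several species, the theory of the gradostat deals with coexistence and its stability (\cite{STW91,HS94,SW95}). The closest works on performance concern two compartments (\cite{RHM08,R18}). In particular, it is shown in \cite{RHM08} that, for a broad class of growth functions, an optimally designed series of two tanks cannot sustain coexistence. To our knowledge, the interconnections that allow over-yielding have not been characterized. The question is analogous to that of the networks exposed to Braess's paradox (\cite{M06}).

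In the present work, we find how far the existence result of \cite{DLR12} extends. We keep its model and its criterion, drop concavity, and assume that the growth curves differ at the input concentration and have finitely many crossings, all transversal. The graph and the two species are given, while the flow rates and volumes are free. Three families of graphs turn out to be special:
\begin{itemize}
\item \emph{small} graphs, with at most two tanks and one outlet;
\item \emph{cascades}, that is, series of tanks with arbitrary recycles, fed at the first tank and drained at the last;
\item \emph{dead-end chains}, that is, rows of tanks exchanging with their neighbours, fed and drained at the same end.
\end{itemize}
The following table says whether a stable steady state can over-yield (Proposition \ref{main}).
\begin{center}
\begin{tabular}{l|ccc}
number of crossings & $0$ & $1$ & $\geq 2$\\ \hline
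small graphs & no & no & no\\
cascades and dead-end chains of at least three tanks & no & no & yes\\
all other graphs & no & yes & yes
\end{tabular}
\end{center}
Each ``no'' is a lower bound on the effluent concentration. It holds for any number of species, provided that no pair has more crossings than indicated. Each ``yes'' holds for \emph{every} pair of species with that number of crossings. The species need not be kept apart: both may be inoculated in all the tanks.

We first set up the model and treat one species. We then prove the lower bound, construct examples with two and three tanks, and show that one of them fits into each remaining graph.

\section{Networks of reactors}

\subsection{The model}

A \emph{flowsheet} is a finite directed graph without loops whose vertices are a source $0$, tanks $1,\dots,n$ and a sink $e$. No arc enters $0$ or leaves $e$, and each tank lies on a walk from $0$ to $e$. A tank is an \emph{inlet} if $0$ feeds it, and an \emph{outlet} if it feeds $e$. We omit the by-pass $0\to e$, which changes all the outputs to be compared by the same increasing map.

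A \emph{configuration} assigns positive volumes to the tanks and positive flow rates, balanced at each tank, to the arcs. Let $\tau_j$ be the residence time of tank $j$, and $\pi_{jk}$ the fraction of the inflow of vertex $j$ that comes from $k$. The matrix $\Pi=(\pi_{jk})_{1\le j,k\le n}$ has spectral radius less than one. Conversely, any positive residence times and any positive fractions on the arcs, summing to one at each vertex other than $0$, come from a configuration. Indeed, for a total flow rate $Q$, the equations $Q_k=Q\pi_{ek}+\sum_{j=1}^nQ_j\pi_{jk}$ for the throughputs have a positive solution. We therefore use $(\pi,\tau)$ as parameters.

With the yields scaled to one, the concentrations $S_j$ of substrate and $x_{ij}$ of species $i$ in tank $j$ obey
\begin{equation}\label{model}
\begin{aligned}
\tau_j\dot S_j&=\textstyle\sum_k\pi_{jk}(S_k-S_j)-\tau_j\sum_if_i(S_j)x_{ij},\\
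\tau_j\dot x_{ij}&=\textstyle\sum_k\pi_{jk}(x_{ik}-x_{ij})+\tau_jf_i(S_j)x_{ij},
\end{aligned}
\end{equation}
where $S_0=S^{in}$ and $x_{i0}=0$. A solution is called \emph{positive} if $S_j(0)\ge0$ and $x_{ij}(0)>0$ for all $i,j$. We assume throughout:
\begin{itemize}
\item[(H1)] each $f_i$ is $C^1$, with $f_i(0)=0$ and $f_i'>0$ on $[0,\infty)$;
\item[(H2)] for $i\ne l$, one has $f_i(S^{in})\ne f_l(S^{in})$, and $f_i-f_l$ has finitely many zeros in $(0,S^{in})$, all simple.
\end{itemize}
These zeros are the \emph{crossings}. Two Monod functions that differ at $S^{in}$ satisfy (H2), with at most one crossing.

Put $X_j=\sum_ix_{ij}$ and $g_i(X)=f_i(S^{in}-X)$, extended to a $C^1$ function on $\mathbb R$ with $g_i'<0$. The vector $Z=S+X-S^{in}$ satisfies $\operatorname{diag}(\tau)\dot Z=(\Pi-I)Z$ and tends to zero. The steady states are thus the solutions $x\ge0$ of
\begin{equation}\label{ss}
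F_i(x):=B_i(X)x_i=0,\qquad B_i(X):=\Pi-I+\operatorname{diag}\big(\tau_jg_i(X_j)\big),
\end{equation}
where $x_i=(x_{ij})_j$. Inequalities between vectors, strict or not, are meant entry by entry.

We also study (\ref{ss}) for \emph{limit configurations}. In these, some $\tau_j$ and $\pi_{jk}$ may vanish, provided that every tank is still reached from $0$ along arcs with positive fractions. Every steady state satisfies $X<S^{in}$. Otherwise, by the sum of the equations (\ref{ss}), the maximum of $X$ would pass from a tank to all the vertices that feed it, and so to the source.

A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. We write $s(B)$ for the largest real part of an eigenvalue of $B$, and $B^C$ for the block of a strongly connected component $C$. We use the following facts on Metzler matrices (\cite{BP94}).
\begin{itemize}
\item[(M1)] One has $s(B)=\max_Cs(B^C)$. The number $s(B^C)$ is an eigenvalue with positive left and right eigenvectors, and it increases strictly with each entry of $B^C$.
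\item[(M2)] One has $s(B)<0$ if and only if $Bv<0$ for some $v>0$. If $Bv=0$ with $v>0$, then $s(B)=0$. Multiplying rows by positive numbers preserves the sign of $s(B)$.
\item[(M3)] Taking the Schur complement of a Hurwitz principal block preserves the sign of $s(B)$.
\end{itemize}

Following \cite{H90}, we call a steady state \emph{saturated} if $s(B_i(X))\le0$ for every $i$. If this fails, species $i$, once present everywhere, grows exponentially as long as the solution stays near that state. Hence every stable steady state is saturated, and so is every limit of a positive solution.

\subsection{One species}

The next facts are of a classical kind (\cite{H90,SW95}). We prove them because our networks need not be strongly connected.

\begin{lemma}\label{mono}
In any limit configuration:
\begin{itemize}
\item[(a)] there is a saturated steady state, whatever the number of species;
\item[(b)] species $i$ alone has a largest steady state $M_i=(M_{ij})_j$, and $v\le M_i$ whenever $0\le v\le S^{in}$ and $B_i(v)v\ge0$;
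\item[(c)] $M_i$ is the only saturated steady state of species $i$ alone.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\delta>0$, the vector field $F_{ij}(x)+\delta(S^{in}-X_j)$ leaves the compact convex set $\{x\ge0,\ X\le S^{in}\}$ forward invariant, so it has a zero there. As above, $X<S^{in}$ at this zero. Hence $B_ix_i<0$, which forces $x_i>0$ and $s(B_i)<0$. Take a limit point as $\delta\to0$.

(b) The system $\dot y=B_i(y)y$ is cooperative. Its solution issued from the constant vector $S^{in}$ decreases to a steady state and stays above every such $v$.

(c) Let $v\ne M_i$ be a steady state and $d=M_i-v\ge0$. Then $B_i(v)d=r$, where $r_j=\tau_j(g_i(v_j)-g_i(M_{ij}))M_{ij}\ge0$. On a most upstream component $C$ with $d|_C\ne0$, one has $B_i^C(v)d|_C=r|_C$. If $r|_C=0$, then $\tau_jd_j=0$ on $C$ and $\Pi^Cd|_C=d|_C$, which is impossible. Multiplying by the left eigenvector therefore gives $s(B_i^C(v))>0$. So $v$ is not saturated, and by (a) $M_i$ is.
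\end{proof}

\section{Several species: a lower bound}

We use the index $e$ for values in the effluent, for instance $X_e=\sum_j\pi_{ej}X_j$. The output concentration of substrate is $S^{out}=S^{in}-X_e$ for the mixture, and $S_i^{out}=S^{in}-M_{ie}$ for species $i$ alone in the same configuration.

\begin{definition}
A steady state \emph{over-yields} if $S^{out}<\min_iS_i^{out}$, that is, if $X_e>\max_iM_{ie}$.
\end{definition}

\begin{definition}
A flowsheet is \emph{small} if it has at most two tanks and only one outlet. It is a \emph{cascade} if, for some numbering, $1$ is the only inlet, $n$ is the only outlet, and every arc $j\to k$ between tanks has $k\le j+1$. It is a \emph{dead-end chain} if, for some numbering, $1$ is the only inlet and the only outlet, and the arcs between tanks are $j\to j+1$ and $j+1\to j$ for $1\le j<n$.
\end{definition}

The lower bound rests on the following observation. In a tank where a species reaches its highest frequency, its monoculture does at least as well as the mixture.

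\begin{lemma}\label{freq}
Let $x$ be a steady state and $o$ a tank. If $x_{io}>0$ and $x_{ij}X_o\le x_{io}X_j$ for all tanks $j$, then $M_{io}\ge X_o$.
\end{lemma}

\begin{proof}
The vector $v=(X_o/x_{io})x_i$ satisfies $v\le X$. Hence $B_i(v)v\ge B_i(X)v=0$, and $M_{io}\ge v_o=X_o$ by Lemma \ref{mono}.
\end{proof}

\begin{proposition}\label{lower}
Consider any number of species satisfying (H1)--(H2), and assume one of the following:
\begin{itemize}
\item[(a)] no two growth curves cross;
\item[(b)] the flowsheet is small;
\item[(c)] any two growth curves cross at most once, and the flowsheet is a cascade or a dead-end chain.
\end{itemize}
Then $S^{out}\ge\min_iS^{out}_i$ at every saturated steady state of every configuration.
\end{proposition}

\begin{proof}
We may assume $X_e>0$.

(a) One function $g_i$ is the largest on $[0,S^{in})$. Then $B_i(X)X\ge0$, so $X\le M_i$.

(b) Let $o$ be the outlet and $j$ the other tank (take $j=o$ if $n=1$). The sum of $x_{ij}X_o-x_{io}X_j$ over the species present in $o$ is nonpositive. So Lemma \ref{freq} applies to one of them.

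(c) In both families, tank $j$ is fed by $j-1$ and otherwise only by later tanks. We use the following minimum principle. Let $c_{jk}\ge0$, with $c_{j,j-1}>0$ and $c_{jk}=0$ for $k<j-1$. Then
\begin{equation}\label{mp}
\textstyle\sum_kc_{jk}(y_k-y_j)\le0\ \text{ for all }j>m\quad\Longrightarrow\quad y_j\ge y_m\ \text{ for all }j>m.
\end{equation}
Indeed, if $\min_{j>m}y_j<y_m$, the sum is positive at the first index where this minimum is reached.

One has $\sum_k\pi_{jk}(X_k-X_j)\le0$, with strict inequality when $X_j>0$. By (\ref{mp}), $X_j$ is nondecreasing in $j$. The strict inequality then gives $X_{j-1}<X_j$ whenever $X_j>0$.

Rank the species by their growth rates near $S=0$, which is a total order by (H2). Let $i$ rank above $l$, and put $\Delta_j=g_i(X_j)-g_l(X_j)$. Since there is at most one crossing,
\begin{equation}\label{sign}
\Delta_j\ge0\ \text{ and }\ X_k>X_j\quad\Longrightarrow\quad\Delta_k>0.
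\end{equation}
If $l$ is present wherever $i$ is, the ratio $\rho_j=x_{ij}/x_{lj}$ satisfies, in the tanks that contain $l$,
\begin{equation}\label{ratio}
\sum_{k:\,x_{lk}>0}\pi_{jk}x_{lk}(\rho_k-\rho_j)=-\tau_j\Delta_jx_{ij}.
\end{equation}
This is the identity $F_{ij}-\rho_jF_{lj}=0$. Note also that a species present in a tank is present in all the tanks downstream.

\emph{Cascade.} Let $i$ be the highest ranked species present, and $l$ another species present. Let $j_i,j_l$ be the first tanks that contain them, and $C_i,C_l$ the components of these tanks. Every tank containing $i$ is reached from $j_i$, so $C_i$ receives none of species $i$ from outside. Hence $s(B_i^{C_i})=0$, and likewise $s(B_l^{C_l})=0$.

Suppose that $j_i<j_l$. Then $l$ is absent from $C_i$, so all the tanks of $C_i$ precede those of $C_l$. Saturation gives $s(B_l^{C_i})\le0$, hence $\Delta_j\ge0$ for some $j\in C_i$. By (\ref{sign}), $\Delta>0$ on $C_l$. Thus $s(B_i^{C_l})>0$, which contradicts saturation.

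So $j_l\le j_i$ and (\ref{ratio}) applies. At a tank $m$ where $\rho$ is maximal, it gives $\Delta_m\ge0$. Then $\Delta_j>0$ for $j>m$, and (\ref{mp}) gives $\rho_n\ge\rho_m$. We have shown that $x_{ij}x_{ln}\le x_{in}x_{lj}$ for all $j$ and $l$. Summing over $l$, we can apply Lemma \ref{freq} to species $i$ at the outlet $n$.

\emph{Dead-end chain.} Each species present is present everywhere. Let $l$ be the lowest ranked one and $i$ another one. At a tank $m$ where $\rho$ is minimal, (\ref{ratio}) gives $\Delta_m\le0$, so $\Delta_j<0$ for $j<m$. The arcs between tanks are unchanged when the numbering is reversed, and the source does not appear in (\ref{ratio}). So (\ref{mp}), applied to $-\rho$ in the reversed order, gives $\rho_1\le\rho_m$. Thus $x_{lj}x_{i1}\le x_{l1}x_{ij}$ for all $i$ and $j$. Summing over $i$, we can apply Lemma \ref{freq} to species $l$ at the outlet $1$.
\end{proof}

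\section{Two species}

For two species, there is no other obstruction.

\begin{proposition}\label{main}
Let two species satisfy (H1)--(H2) with $\nu$ crossings, and let $G$ be a flowsheet. The following are equivalent.
\begin{itemize}
\item[(i)] Some configuration of $G$ has a saturated steady state that over-yields.
\item[(ii)] For a nonempty open set of configurations of $G$, all positive solutions of (\ref{model}) converge to an exponentially stable steady state that over-yields.
\item[(iii)] $G$ is not small, and either $\nu\ge2$, or $\nu=1$ and $G$ is neither a cascade nor a dead-end chain.
\end{itemize}
\end{proposition}

Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{lower}. The rest of this section proves that (iii) implies (ii).

\subsection{Stability and perturbations}

\begin{definition}
A limit configuration is \emph{regular} if it has exactly one saturated steady state and the Jacobian $J$ of $F$ at this state is Hurwitz. It is \emph{good} if, moreover, this state over-yields.
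\end{definition}

The matrix $J$ becomes Metzler when the sign of $x_2$ is changed, so (M2) and (M3) apply to it. In particular, tanks with $\tau_j=0$ can be eliminated from (\ref{ss}), and the equations of a tank can be multiplied by a positive number, without affecting saturation or regularity.

The next proof uses the competitive order, as is usual for the gradostat (\cite{STW91,SW95}).

\begin{lemma}\label{global}
In a regular configuration, the saturated steady state is exponentially stable and attracts all positive solutions of (\ref{model}).
\end{lemma}

\begin{proof}
In the variables $(Z,x)$ the linearization is block triangular, and it is Hurwitz by (M2).

The semiflow $\Phi_t$ of $\tau_j\dot x_{ij}=F_{ij}(x)$ on the nonnegative orthant has bounded orbits. It preserves the order defined by $x\preceq y$ if $x_1\le y_1$ and $x_2\ge y_2$. Let $\omega$ be the omega-limit set of $x(t)$ for a positive solution of (\ref{model}), and $\bar x$ its supremum for $\preceq$. From $\omega=\Phi_t\omega\preceq\Phi_t\bar x$ we get $\bar x\preceq\Phi_t\bar x$ for all $t\geq 0$. So $\Phi_t\bar x$ increases to a steady state $E=(E_1,E_2)$ lying above $\omega$. It suffices to show that $E$ is saturated, since by symmetry a saturated steady state then also lies below $\omega$.

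Suppose that $s(B_i^C)>0$ at $E$ for a component $C$. Since $B_i^CE_i|_C\le0$, one has $E_i=0$ on $C$. Hence $E_i=0$ on the set $U$ of tanks from which $C$ can be reached.

Let first $i=2$, and let $\varphi$ be the positive eigenvector of $B_2^C$, extended by zero. Choose $\delta>0$ with $B_2^C(E_1+2\delta)\varphi>0$, then $t_0$ with $x_1-Z\le E_1+\delta$ for $t\ge t_0$, and then $c>0$ with $c\varphi\le\delta$ and $c\varphi<x_2(t_0)$. Recall that $f_i(S_j)=g_i(X_j-Z_j)$. At a first contact $x_{2j}=c\varphi_j$ with $j\in C$ we would have $\dot x_{2j}>0$, so $x_2\ge c\varphi$ for $t\ge t_0$. Therefore $E'=(E_1,E_2+c\varphi)$ satisfies $\bar x\preceq E'$. It also satisfies $F_1(E')\le0\le F_2(E')$, so $\Phi_t\bar x\preceq\Phi_tE'\preceq E'$. This gives $E\preceq E'$, which is false.

Let now $i=1$. No other tank feeds $U$. By the previous case, $E_2|_U$ is a saturated steady state of species $2$ alone on $U$, hence the largest one. As $\omega$ is invariant, comparison with the monoculture issued from $S^{in}$ gives $x_2\le E_2$ on $U$ at all points of $\omega$. Moreover $x_1(t)\to0$ on $U$. So $\limsup(X-Z)\le E_1+E_2$ on $C$, and $x_1$ grows exponentially there, a contradiction.
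\end{proof}

\begin{lemma}\label{open}
Regularity is an open property of limit configurations, and the saturated steady state is continuous where it holds. Each $M_{ij}$ is upper semicontinuous. Consequently, (ii) holds as soon as $G$ has a good limit configuration.
\end{lemma}

\begin{proof}
Steady states are bounded, and both (\ref{ss}) and saturation pass to the limit. This gives the semicontinuity. It also shows that, near a regular limit configuration, all saturated steady states are close to the given one. There is at least one by Lemma \ref{mono} and at most one by the implicit function theorem, and $J$ remains Hurwitz. So goodness is open as well. Finally, every limit configuration is a limit of configurations, to which Lemma \ref{global} applies.
\end{proof}

\begin{lemma}\label{acyclic}
Consider a saturated steady state of a limit configuration whose arcs with positive fractions form no cycle. Assume that, in each tank $j$, at most one of the numbers $d_i=1-\tau_jg_i(X_j)$ vanishes, and that $x_{ij}>0$ if $d_i=0$. Then the limit configuration is regular.
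\end{lemma}

\begin{proof}
We follow the flow. The equations of tank $j$ read $d_ix_{ij}=y_i$, where the inputs $y_i$ are already known, and saturation means $d_i\ge0$. The case $\tau_j=0$ is trivial. If two saturated solutions had $X_j<X_j'$, then $d_i'>d_i\ge0$ and $x'_{ij}\le x_{ij}$ for both $i$, which is absurd. So $X_j$ is unique, and a nonzero $d_i$ determines the composition.

The matrix $J$ is block triangular. With $h_i=\tau_j|g_i'(X_j)|x_{ij}$, the block of tank $j$ has trace $-(d_1+d_2+h_1+h_2)<0$ and determinant $d_1d_2+d_1h_2+d_2h_1>0$.
\end{proof}

A final tank multiplies the two species by different factors $w_1,w_2$. This leads to the following condition at a vertex $b$:
\begin{equation}\label{W}
w_iM_{ib}<w_1x_{1b}+w_2x_{2b}\qquad(i=1,2).
\end{equation}

\begin{lemma}\label{last}
Consider a regular limit configuration.
\begin{itemize}
\item[(a)] Let the effluent come from a tank $o$ alone, itself fed by $b$ alone. If the numbers $w_i=1/(1-\tau_og_i(X_o))$ are finite and satisfy (\ref{W}), the limit configuration is good.
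\item[(b)] Let $0\le\theta<1/\max_ig_i(0)$, and assume (\ref{W}) for $b=e$ and $w_i=1/(1-\theta g_i(0))$. Add a tank $o$ of residence time $\theta$ as the only outlet. Let it draw a fraction $\eta$ of its inflow from the former effluent and the rest from the source. The result is good for small $\eta>0$. The same is true if the former tanks draw from $o$ what they drew from the source.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The right side of (\ref{W}) is $X_o$. If $M_{io}\ge X_o$, then $M_{ib}=M_{io}(1-\tau_og_i(M_{io}))\ge X_o/w_i$, contrary to (\ref{W}).

(b) For $\eta=0$, tank $o$ contains no biomass, and both versions are regular. By Lemma \ref{open} they are regular for small $\eta$. By the same lemma and the equations of $o$, one has $X_o/\eta\to w_1x_{1e}+w_2x_{2e}$ and $\limsup M_{io}/\eta\le w_iM_{ie}$, where $e$ refers to the former effluent.
\end{proof}

\subsection{Two reactors}

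From now on $\nu\ge1$. Let $\xi_1<\dots<\xi_\nu$ be the zeros of $g_1-g_2$ in $(0,S^{in})$, and put $\xi_{\nu+1}=S^{in}$. Number the species so that $g_2>g_1$ on $[0,\xi_1)$. The parallel case of the next lemma is essentially the construction of \cite{DLR12}.

\begin{lemma}\label{two}
Let tank $a$ be fed by the source, and tank $b$ either by the source or by $a$. For suitable residence times the system is regular, $X_b\in(\xi_1,\xi_2)$, and
$$M_{1a}<X_a=M_{2a},\qquad M_{2b}<X_b=M_{1b}.$$
Hence it is good when half of the effluent is drawn from each tank. If $a$ feeds $b$, both species are present in $b$.
\end{lemma}

\begin{proof}
Choose $X_b\in(\xi_1,\xi_2)$ and $\tau_b=1/g_1(X_b)$, so that $d=1-\tau_bg_2(X_b)>0$. Choose $X_a>0$ so small that $X_a<dX_b$ and $g_2(X_a)>g_1(0)$, and put $\tau_a=1/g_2(X_a)$. Let $y=X_a$ if $a$ feeds $b$, and $y=0$ otherwise. The compositions $(0,X_a)$ in $a$ and $(X_b-y/d,\,y/d)$ in $b$ form a steady state to which Lemma \ref{acyclic} applies.

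Species $1$ alone is washed out of $a$, so $M_{1a}=0$ and $M_{1b}=X_b$. For species $2$, one has $M_{2a}=X_a$, and $M_{2b}\ge X_b$ would give $y\ge dX_b>X_a$.
\end{proof}

\subsection{Three reactors}

\begin{lemma}\label{three}
Let $b$ be fed by $a$ alone, and let $o$ be the only outlet. There is a good configuration in each of these cases:
\begin{itemize}
\item[(a)] $o$ is fed by the source and by $b$, and $a$ is fed either by the source or by $o$;
\item[(b)] $\nu\ge2$ and the flowsheet is the series $0\to a\to b\to o\to e$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $a$ and $b$ in series as in Lemma \ref{two}. Condition (\ref{W}) holds for $i=1$ whenever $w_2>w_1$, and for $i=2$ whenever $w_2/w_1$ is close to $1$.

(a) Since $g_2(0)>g_1(0)$, Lemma \ref{last}(b) applies with a small $\theta>0$.

(b) Take $X_o$ slightly above $\xi_2$, so that $g_2(X_o)>g_1(X_o)$. There is $\tau_o\in(0,1/g_2(X_o))$ such that the numbers $w_i=1/(1-\tau_og_i(X_o))$ satisfy $w_1x_{1b}+w_2x_{2b}=X_o$. The configuration is regular by Lemma \ref{acyclic}. One has $w_2\le S^{in}/x_{2b}$ and
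$$w_2/w_1=1+w_2\tau_o\big(g_2(X_o)-g_1(X_o)\big).$$
This ratio tends to $1$ from above as $X_o\downarrow\xi_2$, and Lemma \ref{last}(a) applies.
\end{proof}

The remaining examples use a different mechanism. Tank $b$ works near a crossing, where the species are almost equivalent. A weak stream from a side tank $a$ stabilizes their coexistence and lifts the mixture above the \emph{average} of the two monocultures. A final tank $o$ then brings the two monocultures to the same level, so that the mixture beats both.

Fix any crossing $\xi=\xi_q$, put $\xi'=\xi_{q+1}$, and renumber the species so that $g_1>g_2$ on $(\xi,\xi')$. Put $\bar g=g_i(\xi)$ and $\sigma_i=|g_i'(\xi)|$. By (H2), $\sigma_1<\sigma_2$.

\begin{lemma}\label{side}
Let $b$ draw a fraction $\eps$ of its inflow from $a$ and the rest from the source. Let $o$ be fed by $b$ and have residence time $\theta$. Let $a$ be fed by exactly one of $0$, $b$, $o$. There exist $\tau_a>0$ and $\mu_1>\mu_2>0$ with the following property. For all small $\eps>0$ and $\theta\ge0$, one can choose $\tau_b$ so that the system is regular, $x_{1b}=x_{2b}$, and, as $(\eps,\theta)\to0$,
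\begin{equation}\label{exp}
X_b=\xi+O(\eps),\qquad \frac{M_{1b}}{X_b}=1-\mu_1\eps+o(\eps),\qquad\frac{M_{2b}}{X_b}=1+\mu_2\eps+o(\eps).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the side tank.} We choose $\tau_a$ together with numbers $k_i$ and $K_i=Y_i/\xi$, which will be the limits of $x_{ia}/x_{ib}$ and of $M_{ia}/M_{ib}$. We need
\begin{equation}\label{gap}
0<\frac{K_2-k_2}{\sigma_2}<\frac{k_1-K_1}{\sigma_1}.
\end{equation}
Let $Y\in(\xi,\xi')$. If the source feeds $a$, take $\tau_a=1/g_1(Y)$, so that $a$ has the composition $(Y,0)$. Put $k_1=2Y/\xi$, $k_2=0$ and $Y_1=Y$, and define $Y_2\in(\xi,Y)$ by $g_2(Y_2)=g_1(Y)$. Then (\ref{gap}) is clear.

In the other two cases, put $\kappa_i(W)=1/(1-\tau_ag_i(W))$. This function is defined where the denominator is positive, and it is decreasing. Choose $\tau_a<1/g_1(Y)$ so that the numbers $k_i=\kappa_i(Y)$ satisfy $k_1+k_2=2Y/\xi$. Let $Y_i$ be the unique solution of $Y_i=\xi\kappa_i(Y_i)$. Since $k_1>k_2>1$,
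\begin{equation}\label{order}
1<k_2<K_2<Y/\xi<K_1<k_1.
\end{equation}
Moreover $Y_1<\xi'$, because $\xi\kappa_1(\xi')=\xi\kappa_2(\xi')<\xi k_2<\xi'$. By the mean value theorem,
$$|K_i-k_i|=\alpha_i|K_i-Y/\xi|,\qquad\alpha_i=\xi\tau_ak_iK_i|g_i'(\zeta_i)|,$$
with $\zeta_i$ between $Y$ and $Y_i$. By (\ref{order}), $|K_i-k_i|(1+1/\alpha_i)=(k_1-k_2)/2$ for both $i$. So (\ref{gap}) is equivalent to
\begin{equation}\label{alpha}
\sigma_1(1+1/\alpha_1)<\sigma_2(1+1/\alpha_2).
\end{equation}
Now let $Y\uparrow\xi'$, and note that $|g_1'(\xi')|\ge|g_2'(\xi')|$.
\begin{itemize}
\item If $\xi'<S^{in}$, then $k_1-k_2=\tau_ak_1k_2(g_1(Y)-g_2(Y))\to0$. So $k_i$ and $K_i$ tend to $\xi'/\xi$, and $\tau_a$ has a positive limit. The $\alpha_i$ have positive limits, proportional to $|g_i'(\xi')|$.
\item If $\xi'=S^{in}$, then $\tau_ag_1(Y)>1-\xi/Y$ gives $\tau_a\to\infty$. So $\alpha_1\to\infty$, and $g_i(Y_i)<1/\tau_a$ gives $Y_i\to\xi'$.
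\end{itemize}
In both cases we can fix $Y$ so that (\ref{alpha}) holds and $|g_1'|/\sigma_1>|g_2'|/\sigma_2$ on $[Y_2,Y_1]$. On this interval $g_1>g_2$, and $\kappa_i'=\tau_a\kappa_i^2g_i'$. Hence the function
\begin{equation}\label{phi}
\phi(W)=\frac{\kappa_1(W)-k_1}{\sigma_1}-\frac{\kappa_2(W)-k_2}{\sigma_2}
\quad\text{satisfies}\quad\phi(Y)=0,\quad\phi'<0
\end{equation}
on the subinterval of $[Y_2,Y_1]$ where it is defined.

\emph{Step 2: the steady state.} Write $(x_{1b},x_{2b})=(pz,(1-p)z)$. At the base point $(z,p,\theta)=(\xi,1/2,0)$, the equations of $a$ and $o$ are solved by $x_{ia}=k_ix_{ib}$ and $x_{io}=x_{ib}$. Their Jacobian in the variables of $a$ and $o$ is Hurwitz, by the computation in Lemma \ref{acyclic}. So nearby they have a locally unique solution, with $x_{ia}=r_i(z,p,\theta)x_{ib}$ and $r_i$ of class $C^1$. The equations of $b$ become
\begin{equation}\label{psi}
\Psi_i(z,p):=\tau_bg_i(z)+\eps r_i(z,p,\theta)=1\qquad(i=1,2).
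\end{equation}
Set $p=1/2$. For $\eps=0$ and any small $\theta$, these equations are solved by $(z,\tau_b)=(\xi,1/\bar g)$, with Jacobian determinant $\sigma_2-\sigma_1\ne0$ in $(z,\tau_b)$. We obtain a steady state $x$ with $X_b=\xi+O(\eps)$ and $\tau_b=1/\bar g+O(\eps)$.

If the source feeds $a$, regularity follows from Lemma \ref{acyclic}. Steps 3 and 4 treat the other two cases, in which $x$ is positive and hence saturated.

\emph{Step 3: the Jacobian.} One has $r_i(\xi,p,0)=\kappa_i(W(p))$, where $W=W(p)$ solves
\begin{equation}\label{Wp}
W=\xi\big(p\kappa_1(W)+(1-p)\kappa_2(W)\big).
\end{equation}
Here $W(1/2)=Y$ and $W'(1/2)>0$. Form a matrix with rows $\nabla\Psi_1$ and $\nabla\Psi_2$, evaluated at two possibly different points. As these points tend to $(\xi,1/2)$ and $(\eps,\theta)\to0$, its determinant divided by $\eps$ tends to
$$\sigma_1\sigma_2\,\phi'(Y)\,W'(1/2)/\bar g<0.$$
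By the mean value theorem, $\Psi$ is therefore injective on a disc around $(\xi,1/2)$ that does not depend on the small parameters.

The Schur complement of the block of $a$ and $o$ in $J$ is the Jacobian of $(x_{ib}(\Psi_i-1))_i$ with respect to $(x_{1b},x_{2b})$. Its trace is negative. Its determinant is positive, because the map $(z,p)\mapsto(x_{1b},x_{2b})$ reverses orientation. By (M3), $J$ is Hurwitz.

\emph{Step 4: uniqueness.} Suppose that there is another saturated steady state $\tilde x$ along a sequence $(\eps,\theta)\to0$. Tank $a$ lies on a cycle, so $\tau_ag_i(\tilde X_a)<1$ by (M1). Let $\tilde r_i=\kappa_i(\tilde X_a)$ if $b$ feeds $a$, and $\tilde r_i=\kappa_i(\tilde X_a)/(1-\theta g_i(\tilde X_o))$ if $o$ does. Then $\tilde x_{ia}=\tilde r_i\tilde x_{ib}$, and by (M3)
\begin{equation}\label{sat}
\tau_bg_i(\tilde X_b)+\eps\tilde r_i\le1,\quad\text{with equality if }\tilde x_{ib}>0.
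\end{equation}
Thus $\liminf\tilde X_b\ge\xi$. Since $\sum_i\tilde x_{ib}(1-\tau_bg_i(\tilde X_b))=\eps\tilde X_a\to0$, it follows that $\tilde X_b\to\xi$. Subtracting (\ref{psi}) from (\ref{sat}), we find numbers $\tilde\sigma_i\to\sigma_i$ such that
\begin{equation}\label{cmp}
\frac{\tilde r_i-r_i}{\tilde\sigma_i}\le\frac{\tau_b(\tilde X_b-X_b)}{\eps},\quad\text{with equality if }\tilde x_{ib}>0.
\end{equation}
The right side does not depend on $i$.

Pass to a subsequence along which $\tilde x_{1b}/\tilde X_b\to p$ and $\tilde X_a\to W$. A species with a positive limiting frequency has bounded $\tilde r_i=\tilde x_{ia}/\tilde x_{ib}$. By (\ref{cmp}), both $\tilde r_i$ are bounded. So both $\kappa_i(W)$ are defined and (\ref{Wp}) holds. This forces $W\in[Y_2,Y_1]$, where $\kappa_1>\kappa_2$, and then $W-Y$ has the sign of $p-1/2$.

If $p>1/2$, (\ref{cmp}) gives $\phi(W)\ge0$ with $W>Y$. If $p<1/2$, it gives $\phi(W)\le0$ with $W<Y$. Both contradict (\ref{phi}). Hence $p=1/2$ and $W=Y$, so $\tilde x$ tends to the state at the base point. It then solves (\ref{psi}), and the injectivity of $\Psi$ gives $\tilde x=x$, a contradiction.

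\emph{Step 5: the monocultures.} In all three cases $M_i$ is saturated for species $i$, so $\tau_bg_i(M_{ib})\le1$. Together with $M_{ib}(1-\tau_bg_i(M_{ib}))=\eps M_{ia}$, this gives $M_{ib}\to\xi$. Hence $M_{io}\to\xi$ and $M_{ia}\to Y_i$. Subtracting (\ref{psi}) from $\tau_bg_i(M_{ib})+\eps M_{ia}/M_{ib}=1$ yields
$$M_{ib}-X_b=\eps\bar g(K_i-k_i)/\sigma_i+o(\eps).$$
This is (\ref{exp}) with $\mu_i=\bar g|K_i-k_i|/(\xi\sigma_i)$, and $\mu_1>\mu_2>0$ by (\ref{gap}).
\end{proof}

\begin{lemma}\label{sidegood}
(a) Each of the three flowsheets of Lemma \ref{side}, with outlet $o$, has a good configuration.
(b) If $\nu\ge2$, so does the dead-end chain of three tanks.
\end{lemma}

\begin{proof}
Put $\mu=\mu_1+\mu_2$, and suppose that $w_1/w_2=1+\mu\eps+o(\eps)$. Then
$$\frac{w_1+w_2}{2w_1}=1-\frac\mu2\eps+o(\eps),\qquad\frac{w_1+w_2}{2w_2}=1+\frac\mu2\eps+o(\eps).$$
Since $\mu_2<\mu/2<\mu_1$, (\ref{exp}) shows that (\ref{W}) holds for small $\eps$. It remains to produce such factors.

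(a) Define $\theta>0$ by $\theta^2\xi\bar g(\sigma_2-\sigma_1)=\mu\eps$, and let $w_i=1/(1-\theta g_i(X_o))$. Then $X_o=X_b(w_1+w_2)/2=\xi+\theta\xi\bar g+o(\theta)$, so
$$w_1/w_2=1+w_1\theta\big(g_1(X_o)-g_2(X_o)\big)=1+\mu\eps+o(\eps).$$
Lemma \ref{last}(a) applies.

(b) Take $\xi=\xi_2$, so that $g_1(0)>g_2(0)$ in the present numbering. Use Lemma \ref{side} with $a$ fed by $b$ and $\tau_o=0$, and eliminate $o$. Then apply the second version of Lemma \ref{last}(b) with $\theta=\mu\eps/(g_1(0)-g_2(0))$. The result is the chain $o\leftrightarrow b\leftrightarrow a$, fed and drained at $o$.
\end{proof}

\subsection{Any number of reactors}

\begin{proof}[End of the proof of Proposition \ref{main}]
Assume (iii). By Lemma \ref{open}, it suffices to find a good limit configuration of $G$.

We use a spanning tree of the source and the tanks, directed away from the source, and select two or three tanks. The other tanks get residence time zero. Unless stated otherwise, every tank draws all its inflow from its parent. A selected tank is then fed in effect by its nearest selected ancestor, or by the source if it has none.

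If $G$ is a cascade or a dead-end chain, then $n\ge3$ and $\nu\ge2$. We take the tree $0\to1\to\dots\to n$ and use Lemma \ref{three}(b) on tanks $1,2,n$, or Lemma \ref{sidegood}(b) on tanks $1,2,3$, respectively. For the flowsheets outside the three families, we argue by induction on $n$.

\emph{Case 1: there are two outlets $a,b$.} Take any tree, name the outlets so that $b$ is not an ancestor of $a$, and apply Lemma \ref{two}.

Otherwise there is one outlet $o$, and $n\ge3$. Put $o_0=o$. As long as exactly one vertex outside $\{o_0,\dots,o_m\}$ feeds $o_m$, and this vertex is a tank, call it $o_{m+1}$. Let $R=\{o_0,\dots,o_m\}$ be the final set, and $N$ the set of vertices outside $R$ that feed $o_m$. Every arc entering $R$ ends at $o_m$, so $N$ is not empty. If $N=\{0\}$, then $R$ contains all the tanks and $G$ is a cascade, which is excluded. Hence $|N|\ge2$.

\emph{Case 2: $m\ge1$.} Put $b=o_m$ and take a tree of shortest paths from the source. The parent of $o_j$ is $o_{j+1}$ for $j<m$, and the ancestors of $b$ lie outside $R$. Let $a\in N$ be different from the parent of $b$. Since the paths are shortest, $a$ is a tank and is not an ancestor of $b$. Select $a,b,o$, and let $b$ draw from $a$ and from its parent, which supplies fresh medium. Then $o$ is fed by $b$, and $a$ by one of $0,b,o$. Lemma \ref{sidegood}(a) applies.

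\emph{Case 3: $m=0$ and $N$ contains two tanks $a,b$.} Take any tree, select $a,b,o$ and set $\tau_o=0$. Up to exchanging $a$ and $b$, there are three possibilities.
\begin{itemize}
\item Neither descends from $o$. Let $o$ draw half from each, and apply Lemma \ref{two}.
\item Both descend from $o$. The parent of $o$ supplies fresh medium. Apply Lemma \ref{two}, and then the second version of Lemma \ref{last}(b) with $\theta=0$.
\item Only $b$ descends from $o$. Let $o$ draw half from each. Then $a$ is fed by the source, and eliminating $o$ gives $(1-2\tau_bg_i(X_b))x_{ib}=x_{ia}$. This is the serial case of Lemma \ref{two}, with residence time $2\tau_b$.
\end{itemize}

\emph{Case 4: $m=0$ and $N=\{0,b\}$.} Let $A$ be the set of tanks other than $o$ that feed $b$. A shortest path to $o$ from a tank $c\notin\{o,b\}$ meets $A$ before it meets $b$. In particular $A$ is not empty.

Suppose that some $a\in A$ is reached from the source by a path avoiding $b$. Take a tree containing such a path and the arc $0\to o$, shortening the path if it passes through $o$. Select $a,b,o$, let $b$ draw from $a$, and let $o$ draw from $0$ and $b$. Lemma \ref{three}(a) applies.

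Otherwise, no tank $c\notin\{o,b\}$ is fed by $0$ or by $o$. If $0$ feeds $b$, take a tree in which $o$ and $b$ are children of the source, so that all other tanks descend from $b$. Select $o$, $b$ and some $a\in A$. Let $o$ draw from $b$, and $b$ from $0$ and $a$. Lemma \ref{sidegood}(a) applies.

If $0$ does not feed $b$, then $o$ is the only inlet, and its arcs are $0\to o\to e$ and $o\leftrightarrow b$. Let $G'$ be obtained by deleting $o$ and making $b$ the only inlet and the only outlet. It is not a dead-end chain, since $G$ is not. It therefore has at least three tanks, and it is not a cascade because its inlet is its outlet. By induction, $G'$ has a good limit configuration. The second version of Lemma \ref{last}(b), with $\theta=0$, gives one for $G$.
\end{proof}

\begin{remark}
Take two Monod species that cross in $(0,S^{in})$, and $n\ge3$ tanks fed at tank $1$ only, with a single outlet. A row of tanks exchanging with their neighbours can over-yield if and only if the outlet is not an end tank. The ring $1\to2\to\dots\to n\to1$ can over-yield if and only if the outlet is not tank $n$.
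\end{remark}

\section{Numerical example}

We take the growth functions of \cite{DLR12}, renumbered as in Lemma \ref{two}:
$$f_1(S)=\frac{S}{0.3+S},\qquad f_2(S)=\frac{2S}{3+S},\qquad S^{in}=10.$$
By Proposition \ref{lower}, no cascade has a stable over-yielding steady state for these species, whatever its length, volumes and recycles. One additional feed pipe changes this.

Consider three tanks in series with residence times $2/3$, $1.3$ and $0.4$, and let the third draw half of its inflow from the source. The saturated steady state has the compositions $(0,1)$ in tank $1$ and $(43/7,20/7)$ in tank $2$. The monocultures have $M_{12}=9$ and $M_{22}\approx8.460$. If $(y_1,y_2)$ is the composition of tank $2$, the output $S$ solves
$$10-S=\frac12\sum_i\frac{y_i}{1-0.4f_i(S)}.$$
The right side increases with $S$, and the left side equals $7.1$ at $S=2.9$.
\begin{center}
\begin{tabular}{l|ccc}
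 & mixture & species 1 & species 2\\ \hline
right side at $S=2.9$ & $7.172$ & $7.059$ & $6.972$\\
output concentration & $2.85$ & $2.94$ & $2.97$
\end{tabular}
\end{center}
So the mixture over-yields. By Lemmas \ref{global} and \ref{acyclic}, every positive solution converges to this state.

\section{Conclusion}

Under (H1)--(H2), the possibility of stable over-yielding depends on the two species only through whether their curves cross never, once or more often. For one crossing, it extends from the parallel tanks of \cite{DLR12} to all flowsheets except the small ones, the cascades and the dead-end chains. In those three families, no consortium of Monod species does better at a stable steady state than its best member.

Unlike \cite{DLR12}, we do not prescribe the overall dilution rate, and we have not tried to maximize the gain. The lower bound concerns steady states and says nothing about oscillating regimes. Finding the dilution rates at which a given flowsheet can over-yield is a natural next step.

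\begin{thebibliography}{99}

\bibitem{BP94} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{CR17} M. Crespo and A. Rapaport. About the chemostat model with a lateral diffusive compartment. arXiv:1711.09634, 2017.

\bibitem{DLR12} D. Dochain, P. De Leenheer and A. Rapaport. About transgressive over-yielding in the chemostat. arXiv:1208.6392, 2012.

\bibitem{HRG11} I. Haidar, A. Rapaport and F. G\'erard. Effects of spatial structure and diffusion on the performances of the chemostat. \emph{Math. Biosci. Eng.} 8, 2011.

\bibitem{H90} J. Hofbauer. An index theorem for dissipative semiflows. \emph{Rocky Mountain J. Math.} 20, 1990.

\bibitem{HS94} J. Hofbauer and J. W.-H. So. Competition in the gradostat: the global stability problem. \emph{Nonlinear Anal.} 22, 1994.

\bibitem{M06} I. Milchtaich. Network topology and the efficiency of equilibrium. \emph{Games Econom. Behav.} 57, 2006.

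\bibitem{R18} A. Rapaport. Some non-intuitive properties of simple extensions of the chemostat model. \emph{Ecological Complexity} 34, 2018.

\bibitem{RHM08} A. Rapaport, J. Harmand and F. Mazenc. Coexistence in the design of a series of two chemostats. \emph{Nonlinear Anal. Real World Appl.} 9, 2008.

\bibitem{SHSL08} B. Schmid, A. Hector, P. Saha and M. Loreau. Biodiversity effects and transgressive overyielding. \emph{J. Plant Ecol.} 1, 2008.

\bibitem{STW91} H. L. Smith, B. Tang and P. Waltman. Competition in an $n$-vessel gradostat. \emph{SIAM J. Appl. Math.} 51, 1991.

\bibitem{SW95} H. L. Smith and P. Waltman. \emph{The Theory of the Chemostat}. Cambridge University Press, 1995.

\bibitem{TR21} J. Taylor and A. Rapaport. Second-order cone optimization of the gradostat. arXiv:2102.01975, 2021.

\end{thebibliography}

\end{document}
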